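\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts,bm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\x{{\bm x}}
\def\z{{\bm z}}
\def\p{{\bm p}}
\def\q{{\bm q}}
\def\fP{f_P}
\def\precE{\preccurlyeq}
\def\succE{\succcurlyeq}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\MM{{\mathcal M}}
\def\one{{\mathbf 1}}
\newcommand{\pf}[1]{\par\medskip\noindent{\em Proof of #1.}}

\begin{document}
\mainmatter
\title{Extending Utility Functions into $\R^d$ Ordered by a Proper Cone: Two Points or a Large Cardinal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Points or a Large Cardinal}
\institute{}
\maketitle

\begin{abstract}
Let $X$ be a preordered set that has a real utility representation. Chebotarev's gap-safe theorem implies that a real function on a subset of $X$ has a strictly increasing extension to $X$ as soon as it has one to any two additional points. We determine what becomes of this principle when the range is $\R^d$ ordered by a proper cone. If the cone is simplicial, two points still suffice. For every other proper cone, testing sets of fewer than $\kappa$ points suffices for all such $X$ if and only if $\kappa$ is an $\omega_1$-strongly compact cardinal, and no finite number of points suffices even on the Pareto plane. The main tool is a rigidity theorem: on $\R^d$, $d\ge2$, ordered by an indecomposable proper cone, every monotone idempotent operation is a weighted arithmetic mean. For any proper cone we also give an exact extendability criterion, provided that each element of $X$ lies between two data points.

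\smallskip
{\bf Keywords:} Extension of a utility function; Vector-valued utility; Ordering cone; Monotone mean; $\omega_1$-strongly compact cardinal
\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that some of the alternatives in a preordered set $X$ have been evaluated, and that the others must be evaluated so that better alternatives receive strictly greater values. Assume that the preorder has a real utility representation. For real values, Chebotarev \cite{Cheb22} proved that the task is feasible exactly when the given evaluation is \emph{gap-safe increasing}. This condition involves two alternatives at a time. Hence, however large $X$ is, inconsistent data are always exposed by an attempt to evaluate at most two more alternatives.

Values are often vectors, and vectors need not be compared coordinatewise. Information matrices are compared in the Loewner order, and bounds on the trade-offs between criteria lead to polyhedral ordering cones. The last problem posed in \cite{Cheb22} asks what happens when $\R$ is replaced by other partially ordered sets.

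In this paper, we find how many alternatives must be tested when the range is $\R^d$ ordered by a proper cone. There are only two possibilities (Corollary~\ref{c:dich}). If the cone is simplicial, two points suffice, by an easy adaptation of Chebotarev's formula. Otherwise, sets of fewer than $\kappa$ points suffice for all $X$ if and only if the cardinal $\kappa$ is $\omega_1$-strongly compact. Thus, already for symmetric $2\times2$ matrices, there are data that extend to every countable set of additional points but not to~$X$. Moreover, the statement that \emph{some} cardinal bounds the size of the obstructions is equivalent to a large cardinal axiom. The same dichotomy separates commutative from noncommutative von Neumann algebras on a separable Hilbert space.

The cause is a rigidity phenomenon. Real numbers can be averaged monotonically in many ways, for example by the minimum, the maximum, or the median. We prove that on $\R^d$, $d\ge2$, with an indecomposable proper cone, and on the self-adjoint operators of a Hilbert space of dimension at least two, the only monotone idempotent operations are weighted arithmetic means (Corollary~\ref{c:means}). No continuity, homogeneity, or translation invariance is assumed. For these spaces, the result strengthens the theorems of Alexandrov--Zeeman type on the linearity of order isomorphisms.

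We also show that, for non-simplicial cones, no finite number of test points suffices even for finite data on the Pareto plane (Theorem~\ref{t:plane}). Finally, for problems in which every alternative lies between two evaluated ones, we give the condition that replaces gap-safety (Theorem~\ref{t:flow}) and determine the size of the obstructions (Theorem~\ref{t:bracket}).

\section{The problem and standard definitions}
\label{s:def}

We work in ZFC. The set-theoretic notions and facts that we use are collected in the Appendix.

Throughout, $Y$ is a real vector space ordered by a convex cone $K$ with $K\cap(-K)=\{0\}$. We write $y\le y'$ if $y'-y\in K$, and $y<y'$ if also $y\ne y'$. We assume that $Y$ has an \emph{order unit} $w>0$: each $y\in Y$ satisfies $y\le nw$ for some $n\in\N$. We write $y\ll y'$ if $y+\eps w\le y'$ for some $\eps>0$.

The main example is $Y=\R^d$ with a \emph{proper} cone $K$, that is, one that is also closed and has nonempty interior. Any interior point is then an order unit, and order intervals are compact. A proper cone is \emph{simplicial} if it is generated by a basis. It is \emph{indecomposable} if there is no splitting $Y=Y_1\oplus Y_2$ into nonzero subspaces with $K=(K\cap Y_1)+(K\cap Y_2)$.

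Let $(X,\precE)$ be a preordered set, and let $\prec$ be the asymmetric part of~$\precE$. A function $f$ from a subset of $X$ to $Y$ is \emph{weakly increasing} if $\x\precE\x'$ implies $f(\x)\le f(\x')$. It is \emph{strictly increasing} if, moreover, $\x\prec\x'$ implies $f(\x)<f(\x')$. A \emph{utility representation} of $\precE$ is a strictly increasing function $X\to\R$.

\begin{definition}
\label{d:problem}
{\rm
A \emph{problem} with range $Y$ consists of a preordered set $X$ that has a utility representation, a subset $P\subseteq X$, and a function $\fP:P\to Y$. It is \emph{solvable on} $S\subseteq X$ if $\fP$ has a strictly increasing extension $P\cup S\to Y$. It is \emph{solvable} if it is solvable on~$X$.
}
\end{definition}

For a proper cone in $\R^d$, the existence of a utility representation is necessary for extendability. Indeed, one can compose an extension with a linear functional that is positive on $K\setminus\{0\}$.

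\begin{definition}
\label{d:test}
{\rm
A cardinal $\kappa$ is a \emph{test cardinal} for $Y$ if every problem with range $Y$ that is solvable on all sets of fewer than $\kappa$ points is solvable. If $3$ is a test cardinal, then $Y$ has the \emph{two-point property}.
}
\end{definition}

Any cardinal greater than a test cardinal is again a test cardinal. Our aim is to find the test cardinals of~$Y$.

\section{Preliminaries}
\label{s:prelim}

A \emph{state} is a linear functional $\ph$ on $Y$ that is nonnegative on $K$ and satisfies $\ph(w)=1$. The extreme points of the convex set of states are the \emph{pure states}.

\begin{definition}
\label{d:circuit}
{\rm
A \emph{circuit} of $Y$ is a minimal linearly dependent set of pure states.
}
\end{definition}

Circuits are finite. For a proper cone $K\subset\R^d$, the pure states correspond to the extreme rays of the dual cone~$K^*$. Therefore, \emph{$\R^d$ has a circuit if and only if $K$ is not simplicial}.

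We need three standard facts. The first is a form of the characterization of extreme points by upper envelopes (cf.~\cite{Alfsen}).

\begin{lemma}
\label{l:pure}
$(a)$ Let $\ph$ be a pure state, $t\in\R$, and $D\subset Y$ a finite set on which $\ph<t$. Then there is $z\in Y$ with $\ph(z)=t$ and $y\ll z$ for all $y\in D$.

$(b)$ Let $\{\ph_1,\dots,\ph_r\}$ be a circuit with a nontrivial relation $\sum_jc_j\ph_j=0$. Then all $c_j$ are nonzero, at least two are positive, and at least two are negative. The map $(c_1\ph_1,\dots,c_r\ph_r)$ sends $Y$ onto $\{t\in\R^r\mid\sum_jt_j=0\}$.

$(c)$ The self-adjoint part of a noncommutative unital $C^*$-algebra has a circuit.
\end{lemma}

All proofs are collected in Section~\ref{s:proofs}.

Suppose now that $Y$ is a Dedekind complete vector lattice, so that every nonempty set bounded above has a supremum. Adjoin $\pm\infty$ to $Y$ and put
\begin{equation}
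\label{e:ab}
a(\x)=\sup\{\fP(\p)\mid\p\in P,\ \p\precE\x\},\quad
b(\x)=\inf\{\fP(\p)\mid\p\in P,\ \p\succE\x\}.
\end{equation}
For $Y=\R$, the function $\fP$ is gap-safe increasing \cite{Cheb22} if it is weakly increasing, $a<+\infty$ and $b>-\infty$ everywhere, and $a(\x)<b(\x')$ whenever $\x\prec\x'$. Solvability on all sets of at most two points forces these conditions. Hence Chebotarev's theorem gives the two-point property of~$\R$. His extension formula also works in lattices.

\begin{proposition}
\label{p:lattice}
Every Dedekind complete vector lattice with an order unit has the two-point property.
\end{proposition}

\section{Monotone means}
\label{s:means}

The formula behind Proposition~\ref{p:lattice} uses the lattice operations. We now show that in the presence of a circuit these operations have no monotone substitutes.

Let $I$ be a nonempty set. A \emph{profile} is a function $y:I\to Y$ that takes finitely many values. We identify the elements of $Y$ with constant profiles. Relations between functions on $I$ are understood pointwise.

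\begin{definition}
\label{d:mean}
{\rm
A \emph{mean} is a map $m$ from the set of all profiles to $Y$ such that $m(z)=z$ for all $z\in Y$, and $m(y)\le m(y')$ whenever $y\ll y'$.
}
\end{definition}

If $I$ is a set of experts, these requirements are unanimity and a weak form of the Pareto principle.

\begin{theorem}
\label{t:rigid}
Let $m$ be a mean and $\{\ph_1,\dots,\ph_r\}$ a circuit of\/~$Y$. Then there is a finitely additive probability $\mu$, defined on all subsets of $I$, such that
\begin{equation}
\label{e:rigid}
\ph_j(m(y))=\int_I\ph_j(y(s))\,d\mu(s)
\end{equation}
for every profile $y$ and every $j=1,\dots,r$.
\end{theorem}

The integral in (\ref{e:rigid}) is a finite sum.

\begin{corollary}
\label{c:means}
Let $Y$ be either $\R^d$, $d\ge2$, with an indecomposable proper cone, or the space of bounded self-adjoint operators on a complex Hilbert space of dimension at least two. Suppose that $m:Y^n\to Y$ is weakly increasing in each argument and $m(z,\dots,z)=z$ for all $z\in Y$. Then
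\[
m(y_1,\dots,y_n)=\mu_1y_1+\dots+\mu_ny_n
\]
for some constants $\mu_i\ge0$ with sum~$1$.
\end{corollary}

It is essential that $m$ be defined on all of $Y^n$. On positive definite matrices there are many nonlinear monotone means, such as the geometric and harmonic means~\cite{KuboAndo}.

\section{The dichotomy}
\label{s:main}

We can now state the main result.

\begin{theorem}
\label{t:main}
Let $Y$ be an ordered vector space that has an order unit and a circuit. Then every test cardinal for $Y$ is $\omega_1$-strongly compact.

Conversely, if\/ $|Y|$ is smaller than every measurable cardinal, in particular if\/ $|Y|\le2^{\aleph_0}$, then every $\omega_1$-strongly compact cardinal is a test cardinal for~$Y$.
\end{theorem}

For the first assertion we construct a problem whose alternatives are functions $I\to Y$. On a small set of alternatives it is solved, apart from some prescribed values, by evaluation at a suitable point of~$I$. A solution on the whole set restricts to a mean, and so yields a measure by Theorem~\ref{t:rigid}. This measure must integrate all unbounded functions as well, which produces a countably complete ultrafilter.

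\begin{corollary}
\label{c:dich}
Let $Y$ be $\R^d$ with a proper cone, or the self-adjoint part of a von Neumann algebra on a separable Hilbert space.

$(a)$ If the cone is simplicial $($respectively, the algebra is commutative$)$, then $Y$ has the two-point property.

$(b)$ Otherwise, the test cardinals for $Y$ are exactly the $\omega_1$-strongly compact cardinals.
\end{corollary}

In case $(b)$, it is thus a theorem of ZFC that some unsolvable problem is solvable on every set of cardinality at most $2^{\aleph_0}$. If there are no measurable cardinals, then $Y$ has no test cardinal at all.

\section{Functions defined on the Pareto plane}
\label{s:plane}

The domains used in Theorem~\ref{t:main} are large. Tests with a fixed finite number of points, however, already fail in the setting of \cite{Cheb02}, where $X$ is a Euclidean space with the Pareto (coordinatewise) order.

\begin{theorem}
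\label{t:plane}
Suppose that $Y$ has a circuit, and let $X=\R^2$ with the Pareto order. For every $N\in\N$ there are a finite set $P\subset\R^2$ and a function $\fP:P\to Y$ such that the problem is solvable on every set of at most $N$ points, while $\fP$ has no weakly increasing extension to~$\R^2$.
\end{theorem}

\section{Bracketed problems}
\label{s:bracket}

In this section, $Y=\R^d$ and $K$ is a proper cone. A problem is \emph{bracketed} if for each $\x\in X$ there are $\p,\p'\in P$ with $\p\precE\x\precE\p'$. We first give a necessary and sufficient condition for the solvability of such a problem.

Fix a linear functional $\sigma$ that is positive on $K\setminus\{0\}$. For $\psi\in K^*$ put
\[
|\psi|=\min\{\psi(k)\mid k\in K,\ \sigma(k)=1\}.
\]
A \emph{flow} $\Psi$ assigns a functional $\psi_{\x\x'}\in K^*$ to each pair $\x\precE\x'$, so that only finitely many of these functionals are nonzero and the net inflow
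\[
\partial_{\z}\Psi=\sum_{\x\precE\z}\psi_{\x\z}-\sum_{\x'\succE\z}\psi_{\z\x'}
\]
vanishes at every $\z\notin P$. Its \emph{value} is $V(\Psi)=\sum_{\p\in P}(\partial_{\p}\Psi)(\fP(\p))$.

\begin{definition}
\label{d:flow}
{\rm
The function $\fP$ is \emph{flow-safe} if the set of pairs $(\x,\x')$ with $\x\prec\x'$ is the union of sets $Q_1,Q_2,\dots$, possibly empty, such that
\begin{equation}
\label{e:flow}
V(\Psi)\ge\frac1n\sum_{(\x,\x')\in Q_n}|\psi_{\x\x'}|
\quad\mbox{for every flow $\Psi$ and every $n$.}
\end{equation}
}
\end{definition}

\begin{theorem}
\label{t:flow}
A bracketed problem whose range is $\R^d$ with a proper cone is solvable if and only if $\fP$ is flow-safe.
\end{theorem}

For $d=1$, a unit flow along a path $\p\precE\x\prec\x'\precE\p'$ has value $\fP(\p')-\fP(\p)$, and the infimum of these values is the gap $b(\x')-a(\x)$. A circuit allows flow to enter a point along some pure states and to leave it along others. Such flows need not split into paths.

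The proof of Theorem~\ref{t:main} uses alternatives that have no upper bound in~$P$. The next theorem shows that large cardinals are still needed when such alternatives are excluded. Here the obstruction comes from the strictness of the inequalities.

\begin{theorem}
\label{t:bracket}
Let $Y=\R^d$ with a non-simplicial proper cone, and let $\kappa$ be an infinite cardinal. The following statements are equivalent\/$:$

$(i)$ every bracketed problem that is solvable on all sets of fewer than $\kappa$ points is solvable\/$;$

$(ii)$ for every set $\Lambda$ there is a fine finitely additive probability on $[\Lambda]^{<\kappa}$ for which $[\Lambda]^{<\kappa}$ is not a countable union of null sets.

\noindent
If they hold, then there is a weakly inaccessible cardinal not exceeding~$\kappa$.
\end{theorem}

\section{Connections to related work}
\label{s:related}

The extension theory of increasing functions goes back to Nachbin~\cite{Nachbin}. Continuous strictly increasing real extensions are treated by Evren and H\"usseinov \cite{EvrenHusseinov}, and the problem without continuity is the subject of \cite{Cheb02,Cheb22}. The construction in Proposition~\ref{p:lattice} is Chebotarev's, with $\vee$ and $\wedge$ in place of $\max$ and~$\min$.

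For ordered Hilbert spaces and more general ranges, Gargiulo and Ok \cite{GargiuloOk} study extensions that preserve both weak monotonicity and the Lipschitz constant. Their obstruction comes from the metric of the domain and is present even for real values. Ours involves no metric and depends only on the order of the range.

Theorem~\ref{t:rigid} is related to the theorems stating that order isomorphisms are affine. These began with Alexandrov and Ovchinnikova \cite{Alexandrov} and Zeeman~\cite{Zeeman}. They were extended by Noll and Sch\"affer \cite{NollSchaffer}, Moln\'ar \cite{Molnar}, Lemmens, van Gaans, and van Imhoff \cite{LGI}, and, for operator algebras, by Mori \cite{Mori} and El Khatiri~\cite{ElKhatiri}. The idea that a linear dependence among extreme rays forces additivity comes from this literature. Walsh \cite{Walsh} characterizes automatic affinity through the geometry of the state space.

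These results concern bijections that preserve the order in both directions, whereas a mean has no inverse. For the spaces in Corollary~\ref{c:means}, the statement about means implies the one about isomorphisms. If $G:Y\to Y$ is an order isomorphism, then $G^{-1}\big((G(y_1)+G(y_2))/2\big)$ is a symmetric mean, so it equals $(y_1+y_2)/2$. Thus $G$ preserves midpoints and, being monotone, is affine. Linear aggregation is also the conclusion of Harsanyi's theorem \cite{Harsanyi}, but there it rests on the expected utility axioms. We have not found Theorem~\ref{t:rigid} or Corollary~\ref{c:means} in the literature.

Several of our techniques have known prototypes. Lindenstrauss \cite{Lindenstrauss} linearized nonlinear retractions by averaging over translations. We also use the order to compare a mean with its averaged translates, which shows that the original map is linear. Extracting an ultrafilter from an aggregation rule is familiar in social choice~\cite{KirmanSondermann}. Rorabaugh, Tardif, and Wehlau \cite{RTW} relate the compactness of constraint satisfaction problems over finite structures to the ultrafilter axiom. Bagaria and Magidor \cite{BM1,BM2} introduced $\omega_1$-strongly compact cardinals and characterized them by compactness and reflection properties; the converse part of Theorem~\ref{t:main} is a standard ultrafilter argument of that kind. The countable decomposition in Theorem~\ref{t:flow} follows the pattern of Kelley's criterion for strictly positive measures~\cite{Kelley}.

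\section{Conclusion}
\label{s:concl}

Among proper cones in $\R^d$, the two-point principle behind the gap-safe theorem holds exactly for the simplicial ones. All other proper cones have the same test cardinals, namely the $\omega_1$-strongly compact cardinals. In both cases the answer reflects the monotone means that the range admits.

We leave open: (1)~the test cardinals of infinite-dimensional ranges that have no circuit and are not Dedekind complete lattices, such as $C[0,1]$; (2)~the analogous question when the range is a convex subset of an ordered space, such as the positive definite matrices; (3)~whether countable test sets suffice for non-simplicial cones when the domain is fixed to be $\R^k$ with the Pareto order.

\section{Proofs}
\label{s:proofs}

\pf{Lemma~\ref{l:pure}}
$(a)$ We may assume that $D=\{d_1,\dots,d_n\}$ with $n\ge1$. On $Y^n$ define
\[
q(y_1,\dots,y_n)=\inf\{\ph(z)\mid z\ge y_i\mbox{ for all }i\}.
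\]
This function is sublinear. It is finite because $w$ is an order unit and $\ph$ is positive. By the Hahn--Banach theorem, there is a linear functional $\sum_i\psi_i(y_i)$ that is dominated by $q$ and equals $q$ at $(d_1,\dots,d_n)$.

Since $q\le0$ on $(-K)^n$, each $\psi_i$ is nonnegative on~$K$. Since $q(z,\dots,z)=\ph(z)$ for all $z$, we have $\sum_i\psi_i=\ph$. A positive functional that vanishes at $w$ is zero, so purity gives $\psi_i=\psi_i(w)\ph$. Hence $q(d_1,\dots,d_n)=\sum_i\psi_i(w)\ph(d_i)<t$. Choose an upper bound $z_0$ of $D$ with $\ph(z_0)<t$, and put $z=z_0+(t-\ph(z_0))w$.

$(b)$ By minimality, all $c_j$ are nonzero and the circuit has rank $r-1$. This gives the statement about the image. Evaluation at $w$ yields $\sum_jc_j=0$, so both signs occur. If one sign occurred only once, the corresponding pure state would be a convex combination of other states, which is impossible.

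$(c)$ The algebra has an irreducible representation on a Hilbert space of dimension at least two. The associated vector states $\ph_\xi$ are pure, and nonparallel unit vectors give distinct states. Take unit vectors $\xi,\xi'$ that are neither parallel nor orthogonal. Complete them to orthonormal bases $\{\xi,\eta\}$ and $\{\xi',\eta'\}$ of their span. Computing the trace on this span in both bases, we get
\begin{equation}
\label{e:trace}
\ph_\xi+\ph_\eta=\ph_{\xi'}+\ph_{\eta'}.
\end{equation}
These four states are distinct. By $(b)$, every circuit has at least four elements, so they form a circuit.
\qed

\pf{Proposition~\ref{p:lattice}}
Let a problem be solvable on all sets of at most two points. The functions (\ref{e:ab}) are weakly increasing. A solution $f$ on $\{\x,\x'\}$ satisfies $a\le f\le b$ at both points. Hence $a<+\infty$, $b>-\infty$, and $a(\x)<b(\x')$ whenever $\x\prec\x'$. Also $a=b=\fP$ on~$P$. Put
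\[
a^\circ=a\vee\big((b-w)\wedge0\big),\qquad b^\circ=b\wedge\big((a+w)\vee w\big).
\]
These functions take values in $Y$, are weakly increasing, and equal $\fP$ on~$P$.

Let $\x\prec\x'$. Then $b^\circ(\x')-a^\circ(\x)$ is the infimum of four differences. One is $b(\x')-a(\x)$. Each of the other three is at least $w$, because $a(\x)\le a(\x')$ and $b(\x)\le b(\x')$. Therefore,
\[
b^\circ(\x')-a^\circ(\x)\ge\big(b(\x')-a(\x)\big)\wedge w>0.
\]
The last inequality holds because $0<y\le nw$ with $n\ge1$ implies $y\wedge w\ge y/n$.

Take a utility representation $u:X\to(0,1)$ and define $f=(1-u)a^\circ+ub^\circ$. This function extends $\fP$ and takes equal values at equivalent points. For $\x\prec\x'$,
\begin{align*}
f(\x')-f(\x)={}&(1-u(\x'))\big(a^\circ(\x')-a^\circ(\x)\big)+u(\x)\big(b^\circ(\x')-b^\circ(\x)\big)\\
&+\big(u(\x')-u(\x)\big)\big(b^\circ(\x')-a^\circ(\x)\big)>0.
\end{align*}
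Thus $f$ is strictly increasing.
\qed

\pf{Theorem~\ref{t:rigid}}
Let $\sum_jc_j\ph_j=0$ be the relation of the circuit. For a profile $y$, write $\ph_jy$ for the real function $\ph_j\circ y$ on~$I$. Let $\MM$ be the set of all tuples $g=(g_1,\dots,g_r)$ of real functions on the space of profiles such that
\begin{itemize}
\item $g_j(z)=\ph_j(z)$ for all $z\in Y$;
\item $g_j(y)\le g_j(y')$ whenever $y\ll y'$;
\item $\sum_jc_jg_j=0$.
\end{itemize}
The tuple $(\ph_j\circ m)_j$ belongs to~$\MM$. We call $g$ \emph{linear} if all its components are linear. The formulas
\[
g^*_j(y)=-g_j(-y),\qquad (T_zg)_j(y)=g_j(y+z)-\ph_j(z)\quad(z\in Y)
\]
define maps of $\MM$ into itself. For a subspace $H\subseteq Y$, call $g$ \emph{$H$-invariant} if $T_zg=g$ for all $z\in H$. If $g$ is $H$-invariant, then so is~$g^*$.

If $t>\max\ph_jy$, Lemma~\ref{l:pure}$(a)$ gives a constant $z\gg y$ with $\ph_j(z)=t$, whence $g_j(y)\le t$. Applying this to $g^*$ as well, we obtain
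\[
\min\ph_jy\le g_j(y)\le\max\ph_jy\qquad(g\in\MM).
\]
So $\MM$ is convex and compact in the topology of pointwise convergence. The maps $T_z$ are continuous and affine, and they commute.

\smallskip
\emph{Step 1. Every $Y$-invariant $g\in\MM$ has the form $g_j(y)=\int\ph_jy\,d\mu$, with one finitely additive probability $\mu$ for all~$j$.}

Let $\ph_jy\le\ph_jy'$ and $\eps>0$. Applying Lemma~\ref{l:pure}$(a)$ to the values of $y-y'$, we find $z$ with $\ph_j(z)=\eps$ and $y\ll y'+z$. Then $g_j(y)\le g_j(y'+z)=g_j(y')+\eps$. Since $\eps$ is arbitrary, $g_j(y)\le g_j(y')$. Hence $g_j(y)=\theta_j(\ph_jy)$, where $\theta_j$ is a weakly increasing functional on the finitely valued real functions on $I$, and $\theta_j$ fixes the constants.

Put $\rho_j(t)=c_j\theta_j(t/c_j)$. If $t_1,\dots,t_r$ are finitely valued functions with zero sum, then by Lemma~\ref{l:pure}$(b)$ there is a profile $y$ with $c_j\ph_jy=t_j$ for all~$j$. Therefore,
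\begin{equation}
\label{e:pexider}
t_1+\dots+t_r=0\quad\mbox{implies}\quad\rho_1(t_1)+\dots+\rho_r(t_r)=0.
\end{equation}
As all $\rho_j$ vanish at $0$, this gives $\rho_j(t)=-\rho_k(-t)$ for $j\ne k$. Since $r\ge3$, all $\rho_j$ coincide with one odd functional~$\rho$. Applying (\ref{e:pexider}) to $(t,t',-t-t',0,\dots,0)$ shows that $\rho$ is additive.

Thus each $\theta_j$ is additive. It also satisfies $|\theta_j(t)|\le\max|t|$, so it is linear, and consequently $\theta_j=\rho_j=\rho$. It remains to put $\mu(A)=\rho(\one_A)$.

\smallskip
\emph{Step 2. Fix an index $j$ and a subspace $H$. Suppose that every $(H+\ker\ph_j)$-invariant element of $\MM$ is linear. Then $g_j$ is linear for every $H$-invariant $g\in\MM$.}

Consider the closed convex set
\[
C=\{h\in\MM\mid g_j(y)\le h_j(y')\mbox{ whenever }\ph_jy<\ph_jy'\mbox{ at every point of }I\}.
\]
Take finitely many pairs $(y,y')$ as in this definition. Apply Lemma~\ref{l:pure}$(a)$, with $t=0$, to all values of the differences $y-y'$. We obtain one $z\in\ker\ph_j$ with $y\ll y'+z$ for each of the pairs, so $h=T_zg$ satisfies the corresponding inequalities. By compactness, $C\ne\emptyset$.

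Let $h\in C$ and $\ph_jy<\ph_jy'$. For $z\in\ker\ph_j$ we have $g_j(y)\le h_j(y'+z)=(T_zh)_j(y')$. For $z\in H$ we have
\[
g_j(y)=g_j(y+z)-\ph_j(z)\le h_j(y'+z)-\ph_j(z)=(T_zh)_j(y').
\]
Hence $T_zC\subseteq C$ for all $z\in H+\ker\ph_j$. By the Markov--Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. So $C$ contains an $(H+\ker\ph_j)$-invariant element $h$, which is linear by assumption.

Now $g_j(y)\le h_j(y+\eps w)=h_j(y)+\eps$ for every $\eps>0$. Thus $g_j\le L$ for a linear functional~$L$. The same argument for $g^*$ gives $g^*_j\le L'$ with $L'$ linear, that is, $L'\le g_j$. Linear functionals with $L'\le L$ on the whole space coincide. Hence $g_j=L$.

\smallskip
\emph{Step 3. Every element of $\MM$ is linear.}

First let $g$ be $\ker\ph_k$-invariant for some~$k$. For $j\ne k$, the hyperplanes $\ker\ph_j$ and $\ker\ph_k$ are distinct, so their sum is~$Y$. By Steps 1 and~2, $g_j$ is linear for all $j\ne k$. The relation $\sum_jc_jg_j=0$ shows that $g_k$ is linear too.

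This verifies the hypothesis of Step~2 for $H=\{0\}$ and every index. Hence all elements of $\MM$ are linear.

\smallskip
Finally, a linear element of $\MM$ is $Y$-invariant. Step~1, applied to $(\ph_j\circ m)_j$, now gives~(\ref{e:rigid}).
\qed

\pf{Corollary~\ref{c:means}}
The map $m$ is a mean with $I=\{1,\dots,n\}$. In (\ref{e:rigid}), any one state of the circuit determines $\mu$, so intersecting circuits give the same~$\mu$. It therefore suffices to find a family of pure states that separates the points of $Y$ and in which any two states are joined by a finite chain of intersecting circuits.

For operators, take the vector states. Two unit vectors that are neither parallel nor orthogonal are joined by (\ref{e:trace}). Two orthogonal ones are joined through their normalized sum.

For $\R^d$, take all pure states; there are at least two. Suppose that they split into nonempty sets $E_1,E_2$ such that no circuit meets both. Choose in each $E_i$ a basis of its span. The union of these bases contains no circuit, so $Y^*=\operatorname{span}E_1\oplus\operatorname{span}E_2$. Then $Y$ is the direct sum of the annihilators of $E_1$ and~$E_2$. Since $K$ is the set on which all pure states are nonnegative, both components of any element of $K$ lie in~$K$. This contradicts indecomposability.
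\qed

\medskip
The following construction is used for Theorems~\ref{t:main} and~\ref{t:bracket}. Let $\ph$ belong to a circuit of~$Y$. Given an infinite cardinal $\kappa$ and a set $\Lambda$, put $I=[\Lambda]^{<\kappa}$ and $\hat\lambda=\{s\in I\mid\lambda\in s\}$ for $\lambda\in\Lambda$.

Let $X_\Lambda$ consist of all functions $\x:I\to Y$ such that $\ph\circ\x$ attains its minimum. It contains all profiles. Put
\[
\x\prec\x'\quad\mbox{if}\quad\x(s)\le\x'(s)\ \mbox{ and }\ \ph(\x(s))<\ph(\x'(s))\ \mbox{ for all }s\in I,
\]
and let $\x\precE\x'$ mean that $\x\prec\x'$ or $\x=\x'$. This is a partial order, and $u(\x)=\min\ph\circ\x$ is a utility representation of it.

Let $P$ consist of the constants and the functions $\p_\lambda=\one_{\hat\lambda}w$, $\lambda\in\Lambda$, which are not constant. Define $\fP(z)=z$ for $z\in Y$ and $\fP(\p_\lambda)=w$.

\begin{lemma}
\label{l:local}
$(a)$ This problem is solvable on every $S\subseteq X_\Lambda$ with $|S|<\kappa$.

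$(b)$ If $f$ is a strictly increasing extension of $\fP$ to a subset of $X_\Lambda$ containing all profiles, then there is a fine finitely additive probability $\mu$ on $I$ with $\ph(f(y))=\int\ph\circ y\,d\mu$ for all profiles~$y$.
\end{lemma}

\pf{Lemma~\ref{l:local}}
$(a)$ For each $\x\in S$, choose one $\lambda$ with $\p_\lambda\prec\x$, if there is any, and one $\lambda$ with $\x\prec\p_\lambda$, if there is any. The chosen indices form a set $s\in I$. On $P\cup S$ define $f(\p_\lambda)=w$ for all $\lambda$, and $f(\x)=\x(s)$ for all other~$\x$. This extends~$\fP$.

Evaluation at $s$ is strictly increasing. Distinct $\p_\lambda$ and $\p_{\lambda'}$ are incomparable, since they agree at $\{\lambda,\lambda'\}$. It remains to consider pairs with exactly one member of the form~$\p_\lambda$.

Let $\p_\lambda\prec\x$. If $\x$ is constant, evaluation at $\{\lambda\}$ gives $w<f(\x)$. Otherwise $\x\in S$, and $\p_{\lambda'}\prec\x$ for some $\lambda'\in s$. Then $w=\p_{\lambda'}(s)<\x(s)=f(\x)$. The case $\x\prec\p_\lambda$ is symmetric.

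$(b)$ For profiles, $y\ll y'$ implies $y\prec y'$. So the restriction of $f$ to the profiles is a mean, and Theorem~\ref{t:rigid} provides~$\mu$. It is fine because $\mu(\hat\lambda)=\ph(f(\p_\lambda))=\ph(w)=1$.
\qed

\pf{Theorem~\ref{t:main}}
Let $\kappa$ be an infinite test cardinal and $\Lambda$ any set. By Lemma~\ref{l:local}, the problem on $X_\Lambda$ has a solution $f$, which yields a fine probability~$\mu$. We claim that
\begin{equation}
\label{e:null}
B_1\supseteq B_2\supseteq\cdots\ \mbox{ and }\ \bigcap_nB_n=\emptyset\quad\mbox{imply}\quad\mu(B_n)=0\mbox{ for some }n.
\end{equation}
Otherwise, choose integers $k_n\ge n/\mu(B_n)$ and put $h=1+\sum_nk_n\one_{B_n}$. This sum is finite at each point and takes positive integer values, so $hw\in X_\Lambda$. Since $k_n\one_{B_n}w\prec hw$, we get
\[
\ph(f(hw))\ge\ph(f(k_n\one_{B_n}w))=k_n\mu(B_n)\ge n
\]
for every $n$, which is impossible.

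By (\ref{e:null}), $\mu$ is countably additive. Moreover, there is no infinite sequence of disjoint sets of positive measure, since the unions of its tails would violate~(\ref{e:null}). Hence some set $A$ of positive measure cannot be split into two sets of positive measure. Then
\[
U=\{B\subseteq I\mid\mu(A\setminus B)=0\}
\]
is a fine countably complete ultrafilter on $[\Lambda]^{<\kappa}$. As $\Lambda$ is arbitrary, $\kappa$ is $\omega_1$-strongly compact. In particular, $\aleph_0$ is not a test cardinal, and so no finite cardinal is one.

Conversely, let $\kappa$ be $\omega_1$-strongly compact, and let a problem have a solution $f^S$ on each $S\in[X]^{<\kappa}$. Take a fine countably complete ultrafilter $U$ on $[X]^{<\kappa}$. For each $\x\in X$, the map $S\mapsto f^S(\x)$ is defined on a member of~$U$. By the assumption on $|Y|$ and fact (A2) of the Appendix, it is constant on a member of~$U$. Let $f(\x)$ be this constant. For any $\x$ and $\x'$, there is one $S$ such that $f$ agrees with $f^S$ at both points. Hence $f$ is a strictly increasing extension of~$\fP$.
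\qed

\pf{Corollary~\ref{c:dich}}
In case $(a)$, $Y$ is linearly order isomorphic to $\R^d$ with the coordinatewise order, or to the real space $L^\infty$ of a finite measure. Both are Dedekind complete vector lattices, so Proposition~\ref{p:lattice} applies. In case $(b)$, $Y$ has a circuit, by the observation after Definition~\ref{d:circuit} or by Lemma~\ref{l:pure}$(c)$. Since $|Y|=2^{\aleph_0}$, Theorem~\ref{t:main} applies.
\qed

\pf{Theorem~\ref{t:plane}}
Take a circuit with relation $\sum_jc_j\ph_j=0$, numbered so that $c_1,c_2>0$. Put
\[
J=\{j\mid c_j<0\},\qquad\chi=\sum_{j\in J}|c_j|\ph_j,\qquad\psi=c_1\ph_1,\qquad\psi'=\chi-\psi.
\]
By the relation, both $\psi$ and $\psi'$ are nonnegative on~$K$. Since $2\notin J\cup\{1\}$, Lemma~\ref{l:pure}$(b)$ gives $v\in Y$ with $\psi(v)=1$ and $\ph_j(v)=0$ for all $j\in J$. Let $M=4(N+1)$. By Lemma~\ref{l:pure}$(a)$, there are $b_j\in Y$, $j\in J$, such that
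\[
\pm v\ll b_j\qquad\mbox{and}\qquad\delta:=\sum_{j\in J}|c_j|\ph_j(b_j)<\frac1M.
\]

Choose distinct numbers $\tau_j\in(0,1)$, $j\in J$. For $i=0,\dots,M$ and $j\in J$ define
\begin{align*}
\z_i&=(i,-i), & \p_{ij}&=\z_i-(\tau_j,\,2-\tau_j),\\
\z'_i&=(i+1,-i), & \q_{ij}&=\z'_i+(\tau_j,\,1-\tau_j).
\end{align*}
All these points are distinct. Let $P$ consist of $\z_0$, $\z_M$, and all $\p_{ij}$ and $\q_{ij}$, and put
\[
\fP(\z_0)=v,\qquad\fP(\z_M)=-v,\qquad\fP(\p_{ij})=-b_j,\qquad\fP(\q_{ij})=b_j.
\]

Suppose that $f$ is a weakly increasing extension to~$\R^2$. Then $f(\z'_i)\le b_j$ and $f(\z_i)\ge-b_j$ for all $j\in J$. Hence $\chi(f(\z'_i))\le\delta$ and $\chi(f(\z_i))\ge-\delta$. For $i<M$, both $\z_i$ and $\z_{i+1}$ lie below $\z'_i$, so
\[
\psi(f(\z_i))+\psi'(f(\z_{i+1}))\le\chi(f(\z'_i))\le\delta.
\]
Subtracting $\chi(f(\z_{i+1}))\ge-\delta$ gives $\psi(f(\z_i))-\psi(f(\z_{i+1}))\le2\delta$. Summation over $i$ yields $2\le2M\delta<2$, a contradiction.

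Now let $S\subset\R^2$ have at most $N$ points. For some $k\in\{0,\dots,N\}$, no point of $S$ has its first coordinate in the interval $(4k,4k+4)$. Write $\ell(\x)=x_1+x_2$, so that $\ell(\p_{ij})=-2$ and $\ell(\q_{ij})=2$. Choose $\eta,R>0$ with $\pm v+2\eta w\le b_j<2Rw$ for all $j\in J$. Let $f=\fP$ on $P$, and on $S\setminus P$ put
\[
f(\x)=\begin{cases}
\phantom{-}v+\eta\,\ell(\x)w,&|\ell(\x)|<2,\ \ x_1\le4k,\\
-v+\eta\,\ell(\x)w,&|\ell(\x)|<2,\ \ x_1\ge4k+4,\\
\phantom{-}R\,\ell(\x)w,&|\ell(\x)|\ge2.
\end{cases}
\]
The first two lines also give the prescribed values at $\z_0$ and~$\z_M$.

Divide $P\cup S$ into five successive layers: the points of $S\setminus P$ with $\ell\le-2$; the points $\p_{ij}$; the points with $|\ell|<2$; the points $\q_{ij}$; and the points of $S\setminus P$ with $\ell\ge2$. By the choice of $\eta$ and $R$, each value of $f$ on a layer is strictly smaller than each value on a later layer.

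Let $\x\prec\x'$ in $P\cup S$. Then $\ell(\x)<\ell(\x')$, so either $\x'$ lies in a later layer than $\x$, or both lie in the first, the third, or the fifth layer. In the third layer we have $0\le x'_1-x_1\le\ell(\x')-\ell(\x)<4$, so both points fall under the same line of the formula. In every case, $f(\x)<f(\x')$.
\qed

\pf{Theorem~\ref{t:flow}}
For any flow $\Psi$ and any extension $f$ of $\fP$, monotone or not,
\begin{equation}
\label{e:value}
V(\Psi)=\sum_{\x\precE\x'}\psi_{\x\x'}\big(f(\x')-f(\x)\big).
\end{equation}
If $f$ is strictly increasing, let $Q_n$ consist of the pairs $\x\prec\x'$ with $\sigma(f(\x')-f(\x))\ge1/n$. Then (\ref{e:flow}) follows from~(\ref{e:value}).

Conversely, let $\fP$ be flow-safe, and fix~$n$. For $\x\precE\x'$ put $C_{\x\x'}=\{k\in K\mid\sigma(k)\ge1/n\}$ if $(\x,\x')\in Q_n$, and $C_{\x\x'}=K$ otherwise. We claim that for every nonempty finite $Z\subseteq X$ and every $\eps\in(0,1]$ there is an extension $g$ of $\fP$ such that
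\begin{equation}
\label{e:approx}
g(\x')-g(\x)+\eps w\in C_{\x\x'}\quad\mbox{for all }\x\precE\x'\mbox{ in }Z.
\end{equation}

Suppose not. The left-hand sides of (\ref{e:approx}), as $g$ varies, form an affine subspace $L$ of a finite-dimensional space. It is disjoint from the convex set $C=\prod C_{\x\x'}$. So there is a nonzero linear functional $\Psi=(\psi_{\x\x'})$ with $\sup_L\Psi\le\inf_C\Psi$. Since $\Psi$ is bounded above on $L$, its net inflow vanishes outside~$P$. Since it is bounded below on $C$, all $\psi_{\x\x'}$ belong to~$K^*$. Thus $\Psi$ is a flow, and the separation inequality reads
\[
V(\Psi)+\eps\sum\psi_{\x\x'}(w)\le\frac1n\sum_{(\x,\x')\in Q_n}|\psi_{\x\x'}|.
\]
A nonzero element of $K^*$ is positive at $w$, so this contradicts~(\ref{e:flow}). The claim is proved.

For each $\x$ fix $\p_\x,\p'_\x\in P$ with $\p_\x\precE\x\precE\p'_\x$, taking both equal to $\x$ when $\x\in P$. If $Z$ contains these three points, then (\ref{e:approx}) places $g(\x)$ in the compact order interval $B_\x=[\fP(\p_\x)-w,\ \fP(\p'_\x)+w]$. Hence the closed conditions (\ref{e:approx}), for all $Z$ and $\eps$, have the finite intersection property on the compact set of extensions lying in $\prod_\x B_\x$.

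A common solution $f_n$ satisfies $f_n(\x')-f_n(\x)\in C_{\x\x'}$ for all $\x\precE\x'$. The series $f=\sum_{n\ge1}2^{-n}f_n$ converges pointwise, because $f_n(\x)\in B_\x$. Its sum is a strictly increasing extension of~$\fP$.
\qed

\pf{Theorem~\ref{t:bracket}}
$(i)\Rightarrow(ii)$. Restrict the problem of Lemma~\ref{l:local} to the bounded functions in~$X_\Lambda$. The restricted problem is bracketed by constants. By $(i)$ and the lemma, it has a solution $f$, which yields a fine probability $\mu$ on~$I$.

Suppose that $I$ is the union of null sets $A_1,A_2,\dots$, which we may take disjoint. Let $h=1/n$ on~$A_n$. Since $K$ is generated by its extreme rays, there is a vector $e$ on an extreme ray with $\ph(e)=1$. The bounded function $\x=-he$ belongs to $X_\Lambda$, and $-2e\prec\x\prec0$. Hence $-2e<f(\x)<0$. By extremality, $f(\x)=-\tau e$ with $\tau>0$.

On the other hand, $y_n=-2\max(h,1/n)\,e$ is a profile with $y_n\prec\x$. It equals $-(2/n)e$ outside a null set. So $-\tau\ge\ph(f(y_n))=-2/n$ for every $n$, a contradiction.

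$(ii)\Rightarrow(i)$. Let a bracketed problem have a solution $f^S$ on each $S\in[X]^{<\kappa}$, and take $\mu$ as in $(ii)$ with $\Lambda=X$. For each $\x$, the map $S\mapsto f^S(\x)$ is defined outside a null set. It is bounded, since the problem is bracketed. Put $f(\x)=\int f^S(\x)\,d\mu(S)$. This function extends $\fP$, and it is weakly increasing because $K$ is closed and convex.

If $\x\prec\x'$, then $\sigma(f^S(\x')-f^S(\x))>0$ outside a null set. By $(ii)$, for some $n$ this quantity is at least $1/n$ on a set of positive measure. Hence $f(\x)<f(\x')$.

For the last assertion, take $\Lambda=\kappa$ in $(ii)$ and transfer $\mu$ to $\kappa$ by the map $s\mapsto\min(\kappa\setminus s)$. Singletons are null by fineness, and $\kappa$ is not a countable union of null sets. So the countable unions of null sets form a proper $\sigma$-ideal containing all singletons. Sets outside this ideal have positive measure, so every disjoint family of them is countable. Fact (A3) of the Appendix completes the proof.
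\qed

\appendix
\section{Ultrafilters and large cardinals}
\label{a:sets}

For an infinite cardinal $\kappa$, $[\Lambda]^{<\kappa}$ denotes the set of subsets of $\Lambda$ with fewer than $\kappa$ elements. All our finitely additive probabilities are defined on all subsets of the underlying set.

\begin{itemize}
\item An ultrafilter is \emph{countably complete} if it is closed under countable intersections.
\item An ultrafilter (a probability) on $[\Lambda]^{<\kappa}$ is \emph{fine} if, for each $\lambda\in\Lambda$, the set $\{s\mid\lambda\in s\}$ belongs to it (has measure~$1$).
\item An infinite cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if, for every set $\Lambda$, there is a fine countably complete ultrafilter on $[\Lambda]^{<\kappa}$. Taking $\Lambda=\N$ shows that such a $\kappa$ is uncountable.
\item An uncountable cardinal $\kappa$ is \emph{measurable} if it carries a nonprincipal ultrafilter closed under intersections of fewer than $\kappa$ sets. It is \emph{weakly inaccessible} if it is a regular limit cardinal.
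\end{itemize}

We use the following facts; see \cite{BM1,BM2} for (A1) and \cite{Jech} for the others.

\begin{itemize}
\item[(A1)] An uncountable $\kappa$ is $\omega_1$-strongly compact if and only if every $\kappa$-complete filter extends to a countably complete ultrafilter. Every strongly compact cardinal has this property. If $\kappa$ has it, then there is a measurable cardinal not exceeding~$\kappa$.
\item[(A2)] If $U$ is a countably complete ultrafilter on $I$ and $|Y|$ is smaller than every measurable cardinal, then every map $I\to Y$ is constant on a member of~$U$. Measurable cardinals are strongly inaccessible.
\item[(A3)] (Ulam.) Suppose that $\kappa$ carries a proper $\sigma$-ideal that contains all singletons, and that every disjoint family of sets outside the ideal is countable. Then there is a weakly inaccessible cardinal not exceeding~$\kappa$.
\item[(A4)] If ZFC is consistent, it does not prove that a weakly inaccessible cardinal exists.
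\end{itemize}

\begin{thebibliography}{99}

\bibitem{Alexandrov}
Alexandrov, A.D., Ovchinnikova, V.V.: Notes on the foundations of relativity theory. Vestnik Leningrad. Univ. \textbf{11}, 95--110 (1953)

\bibitem{Alfsen}
Alfsen, E.M.: Compact Convex Sets and Boundary Integrals. Springer, Berlin (1971)

\bibitem{BM1}
Bagaria, J., Magidor, M.: Group radicals and strongly compact cardinals. Trans. Amer. Math. Soc. \textbf{366}, 1857--1877 (2014)

\bibitem{BM2}
Bagaria, J., Magidor, M.: On $\omega_1$-strongly compact cardinals. J. Symbolic Logic \textbf{79}, 266--278 (2014)

\bibitem{Cheb02}
Chebotarev, P.: Extending utility representations of partial orders. arXiv:math/0508199

\bibitem{Cheb22}
Chebotarev, P.: Extending utility functions on arbitrary sets. arXiv preprint (December 2022)

\bibitem{ElKhatiri}
El Khatiri, Y.: Order isomorphisms in $C^*$-algebras. arXiv:2601.14873 (2026)

\bibitem{EvrenHusseinov}
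Evren, \"O., H\"usseinov, F.: Extension of monotonic functions and representation of preferences. Math. Oper. Res. \textbf{46} (2021). doi:10.1287/moor.2020.1095

\bibitem{GargiuloOk}
Gargiulo, E., Ok, E.A.: Order-preserving extensions of Hadamard space-valued Lipschitz maps. arXiv:2603.03549 (2026)

\bibitem{Harsanyi}
Harsanyi, J.C.: Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. J. Political Economy \textbf{63}, 309--321 (1955)

\bibitem{Jech}
Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)

\bibitem{Kelley}
Kelley, J.L.: Measures on Boolean algebras. Pacific J. Math. \textbf{9}, 1165--1177 (1959)

\bibitem{KirmanSondermann}
Kirman, A.P., Sondermann, D.: Arrow's theorem, many agents, and invisible dictators. J. Economic Theory \textbf{5}, 267--277 (1972)

\bibitem{KuboAndo}
Kubo, F., Ando, T.: Means of positive linear operators. Math. Ann. \textbf{246}, 205--224 (1980)

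\bibitem{LGI}
Lemmens, B., van Gaans, O., van Imhoff, H.: On the linearity of order-isomorphisms. arXiv:1904.06393 (2019)

\bibitem{Lindenstrauss}
Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. \textbf{11}, 263--287 (1964)

\bibitem{Molnar}
Moln\'ar, L.: Order-automorphisms of the set of bounded observables. J. Math. Phys. \textbf{42}, 5904--5909 (2001)

\bibitem{Mori}
Mori, M.: Order isomorphisms of operator intervals in von Neumann algebras. arXiv:1811.01647 (2018)

\bibitem{Nachbin}
Nachbin, L.: Topology and Order. Van Nostrand, Princeton (1965)

\bibitem{NollSchaffer}
Noll, W., Sch\"affer, J.J.: Order-isomorphisms in affine spaces. Ann. Mat. Pura Appl. \textbf{117}, 243--262 (1978)

\bibitem{RTW}
Rorabaugh, D., Tardif, C., Wehlau, D.: Logical compactness and constraint satisfaction problems. Logical Methods in Computer Science \textbf{13} (2017). arXiv:1609.05221

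\bibitem{Walsh}
Walsh, C.: Order isomorphisms of complete order-unit spaces. arXiv preprint

\bibitem{Zeeman}
Zeeman, E.C.: Causality implies the Lorentz group. J. Math. Phys. \textbf{5}, 490--493 (1964)

\end{thebibliography}

\end{document}
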